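# Optimal rates for a strict stationarity diagnostic in random coefficient autoregressions of any order and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trapani (2021a) proposed a diagnostic for the scalar Random Coefficient AutoRegression (RCAR) of order one. It has a positive limit under strict stationarity, and is otherwise $O(T^{-\epsilon})$ for an unspecified $\epsilon>0$. We show that every $\epsilon<1/2$ is admissible, and that $1/2$ cannot be exceeded. The result holds in any order and dimension, for i.i.d. or Markov-switching coefficient matrices, which may be singular or reducible. No symmetry, density or tail regularity is assumed. The proof rests on a finite-sample anti-concentration inequality in terms of the top Lyapunov exponent, whose order is exact over moment classes. A strongly consistent decision rule follows when the coefficients have a logarithmic moment of some order larger than one. Under the first logarithmic moment alone, no consistent rule exists.

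**Keywords:** Random Coefficient AutoRegression, Stationarity, Lyapunov Exponent, Anti-concentration, Heavy Tails.

**AMS subject classification:** Primary 62M10; secondary 60B20, 60E15.

## 1. Introduction

In this paper, we study how to tell strict stationarity from non-stationarity in the $d$-dimensional RCAR model of order $\ell$,

$$X_t=\Phi_{t,1}X_{t-1}+\dots+\Phi_{t,\ell}X_{t-\ell}+e_t,\qquad 1\le t<\infty. \tag{1.1}$$

Special cases include vector autoregressions, the models of Nicholls and Quinn (1982), and Markov-switching autoregressions (Francq and Zakoïan, 2001).

The closest contribution is Trapani (2021a; see also 2021b), who takes $d=\ell=1$ and introduces the statistic $D_T$ in (2.3) below. His Theorem 1 states that $D_T$ has a positive limit under stationarity, and is otherwise $O(T^{-\epsilon})$ for some $\epsilon>0$. Coefficients and errors are assumed to be independent i.i.d. sequences with symmetric laws and a finite power moment. In the non-stationary case he also requires a bounded error density, a moment of order larger than two for $|\ln|\Phi_{t,1}||$ and, at a deterministic unit root, further conditions on the error tails. The proof treats the regimes one by one, using bounds from Horváth and Trapani (2016) and strong approximations for sums.

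The main difficulty is the boundary case, where the top Lyapunov exponent is zero. For irreducible i.i.d. recursions, Bougerol and Picard (1992) show that no non-anticipative stationary solution then exists, but they give no rate. Finer results rely on special structure. Le Page and Peigné (1997) prove a local limit theorem for scalar coefficients. Grama, Le Page and Peigné (2017) obtain exit probabilities of order $T^{-1/2}$ for products of invertible, strongly irreducible and proximal matrices. Recent work on recurrence, local contraction and invariant measures (Aoun, Brofferio and Peigné, 2024, 2026; Grama, Mentemeier and Xiao, 2026) deals with that class, or with similarities, rank-one matrices or non-negative matrices. We know of no earlier rate for arbitrary coefficient matrices.

We make three contributions. Firstly, we prove a non-asymptotic bound on the probability that the state vector of (1.1) lies in a given ball (Theorem 2). A single inequality covers stationary, boundary and explosive models, uniformly in their laws. Secondly, we extend Trapani's theorem to (1.1), with the explicit exponent $1/2$ and without his symmetry, density and tail conditions (Theorem 1). Thirdly, we prove matching lower bounds (Theorem 3).

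The new technical step is to combine two inequalities in which the expected maximum of the logarithmic norm of the matrix products enters with opposite effects (Lemmas 2 and 3). This unknown quantity then cancels, so no limit theory for the fluctuations of the products is needed. The idea of comparing persistence probabilities with an expected maximum is known for additive processes (Aurzada, Guillotin-Plantard and Pène, 2018). The greedy decomposition in Lemma 3 is in the spirit of Steele's (1989) proof of the subadditive ergodic theorem. We also use the reduction of concentration bounds to the lemma of Erdős (1945), as in Rogozin (1961), and the moment argument of Khas'minskii (1959).

Section 2 gives the assumptions and main results, Section 3 covers optimality and extensions, and Section 4 offers conclusions. Lemmas and proofs are in Sections 5 and 6.

NOTATION. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, with $x^{+}=\max(x,0)$ and $x^{-}=\max(-x,0)$. The concentration function of a random vector $U$ is $Q(U;r)=\sup_zP(|U-z|\le r)$. Unless otherwise stated, $C$ and $c$ are positive constants which may change between lines and depend only on $d$, $\ell$ and the constants $h$, $\delta$ introduced below. For random sequences, $O(\cdot)$ and $o(\cdot)$ hold almost surely (a.s.).

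## 2. Testing for strict stationarity

### 2.1. Classification and hypotheses

Let $Z_t=(X_t',\dots,X_{t-\ell+1}')'$, $\Phi_t=(\Phi_{t,1},\dots,\Phi_{t,\ell})$ and $J=(I_d,0,\dots,0)'$. Let $S$ be the block shift $(z_1,\dots,z_\ell)\mapsto(0,z_1,\dots,z_{\ell-1})$. Then (1.1) reads

$$Z_t=A_tZ_{t-1}+Je_t,\qquad A_t=J\Phi_t+S .$$

For $s\le t$, put $\Pi(s,t)=A_t\cdots A_{s+1}$, with $\Pi(t,t)=I$, and $\Psi(s,t)=\Pi(s,t)J$. Thus

$$Z_t=\Pi(0,t)Z_0+\sum_{s=1}^t\Psi(s,t)e_s. \tag{2.1}$$

The top Lyapunov exponent is

$$\gamma=\inf_{t\ge1}t^{-1}E\ln\|\Pi(0,t)\|\in[-\infty,\infty). \tag{2.2}$$

We use two classical facts, valid when $(\Phi_t,e_t)$ is stationary and ergodic with $E\ln^+\|\Phi_0\|+E\ln^+|e_0|<\infty$. First, $t^{-1}\ln\|\Pi(0,t)\|\to\gamma$ a.s. (Furstenberg and Kesten, 1960). Second, if $\gamma<0$, then $\bar Z_t=\sum_{s\le t}\Psi(s,t)e_s$ converges a.s. and is a stationary ergodic solution (Brandt, 1986; Bougerol and Picard, 1992).

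Conversely, if $\gamma\ge0$, Theorem 2 implies that $|Z_t|\to\infty$ in probability under our assumptions. The hypotheses of strict stationarity and non-stationarity are therefore

$$H_0:\gamma<0,\qquad H_A:\gamma\ge0 .$$

### 2.2. Assumptions

**Assumption 1.** *It holds that:*

*(i) $\Phi_t=\Phi(\omega_t)$ and $e_t=e(\omega_t,u_t)$ for measurable maps $\Phi$ and $e$, where $\omega=\{\omega_t,t\in\mathbb Z\}$ is stationary and ergodic, and $u=\{u_t,t\in\mathbb Z\}$ is i.i.d. and independent of $\omega$;*

*(ii) $E\ln^+\|\Phi_0\|<\infty$;*

*(iii) $Z_0$ is $\mathcal F_0$-measurable, where $\mathcal F_t=\sigma(\zeta,\omega_s,u_s:s\le t)$ and $\zeta$ is independent of $(\omega,u)$.*

**Assumption 2.** *There are $\delta\in(0,1/2]$ and an integer $h\ge0$ such that, for all $F\in\sigma(\omega_s:s\le0)$:*

*(i) $P(F\cap G)\le\delta^{-1}P(F)P(G)$ for all $G\in\sigma(\omega_s:s\ge1)$;*

*(ii) $P(F\cap G)\ge\delta P(F)P(G)$ for all $G\in\sigma(\omega_s:s>h)$;*

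*(iii) $P(F\cap\{\|\Phi_1\|\le1/\delta\})\ge\delta P(F)$.*

Assumption 2 holds for every i.i.d. sequence $\omega$, with $h=0$ and $\delta$ small. It also holds for every stationary, irreducible and aperiodic finite Markov chain, on choosing $h$ so that all $(h+1)$-step transition probabilities are positive. Since the matrices may be singular, $\ell$ can be any upper bound on the true order.

Let $\tilde u$ be a copy of $u$, independent of everything else. Put $\tilde e_t=e(\omega_t,\tilde u_t)$ and $\Delta_t=e_t-\tilde e_t$.

**Assumption 3.** *Almost surely, for all unit vectors $w\in\mathbb R^d$,*
$$P\big(|w'\Delta_0|\ge\delta,\ |\Delta_0|\le1/\delta\ \big|\ \omega_0\big)\ge\delta .$$

If the errors are independent of $\omega$, this holds for small $\delta$ as soon as $e_0$ is not concentrated on an affine hyperplane. Indeed, each $w$ then admits $\delta_w>0$ with $P(|w'\Delta_0|\ge2\delta_w,\,|\Delta_0|\le1/\delta_w)\ge\delta_w$. The constant $\delta_w$ works for all unit vectors within distance $\delta_w^2$ of $w$, and the sphere is compact. For $d=1$, such errors need only be non-constant. Regime-dependent intercepts and variances are also allowed.

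The last assumption is not needed for Theorem 2.

**Assumption 4.** *It holds that: (i) $E\ln^+|e_0|<\infty$; (ii) $p=p(T)\to\infty$ and $p=o(\ln T)$.*

The assumptions of Theorem 1 in Trapani (2021a) imply Assumptions 1–4.

### 2.3. Detecting strict stationarity

With the convention $0/0=0$, define

$$D_T=\frac1{T-p}\sum_{t=p+1}^T\frac{v_p}{v_p+|Z_t|^2},\qquad v_p=\frac1p\sum_{t=1}^p|Z_t|^2 . \tag{2.3}$$

For $d=\ell=1$, this is Trapani's statistic.

The upper tail of the coefficients enters our rates through a single sequence. Let $\xi_t=\ln(1+\|\Phi_t\|)$, so that $\ln\|A_t\|\le\xi_t$, and set

$$\lambda_T=\min\{y\ge\ln(3T):\ T\,E(\xi_0-y)^+\le y\}. \tag{2.4}$$

Lemma 1 shows that $\lambda_T=o(T)$ always, and that $\lambda_T=O(\ln T)$ under any power moment.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) If $\gamma<0$, then $D_T\to C_0$ a.s., for a constant $C_0\in(0,1]$.*

*(ii) If $\gamma\ge0$, then*

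$$D_T=O\left(\sqrt{\frac{(1+v_p)\,\lambda_T\ln\ln T}{T}}\right),\qquad \ln(1+v_p)=O(p). \tag{2.5}$$

*In particular:*

*(a) if $E\|\Phi_0\|^\nu<\infty$ for some $\nu>0$, then $D_T=O(T^{-\epsilon})$ for every $\epsilon<1/2$;*

*(b) if $E(\ln^+\|\Phi_0\|)^\kappa<\infty$ for some $\kappa>1$, then $D_T=O(T^{-\epsilon})$ for every $\epsilon<(\kappa-1)/(2\kappa)$.*

With Trapani's choice $p=O(\ln\ln T)$, the rate (2.5) in case (a) is $T^{-1/2}$ times a power of $\ln T$.

Theorem 1 rests on the following finite-sample result. For $v>0$, write

$$\bar D_T(v)=\frac1T\sum_{t=1}^T\frac{v}{v+|Z_t|^2}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. There is $C=C(d,\ell,h,\delta)$ such that:*

*(i) for all $s\ge0$, $T\ge1$, $r\ge1$ and $z\in\mathbb R^{d\ell}$,*

$$P\big(|Z_{s+T}-z|\le r\ \big|\ \mathcal F_s\big)\le Cr\Big(\gamma^-+\frac{\lambda_T}T\Big)^{1/2}\quad\text{a.s.}; \tag{2.6}$$

*(ii) for all $T\ge1$, $v\ge1$ and $x\ge1$,*

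$$P\left(\bar D_T(v)>C\sqrt v\,\Big(\gamma^-+\frac{x\lambda_T}T\Big)^{1/2}\right)\le\exp(-x). \tag{2.7}$$

#### 2.3.1. A strong decision rule

**Corollary 1.** *Let Assumptions 1–4 hold, with $E(\ln^+\|\Phi_0\|)^\kappa<\infty$ for some $\kappa>1$. Let $\psi(T)\to\infty$ and $\ln\psi(T)=o(\ln T)$. Then, a.s., $\psi(T)D_T\to\infty$ under $H_0$ and $\psi(T)D_T\to0$ under $H_A$. Hence the rule "choose $H_0$ if and only if $\psi(T)D_T\ge1$" a.s. makes only finitely many errors.*

This is immediate from Theorem 1. The rule needs no knowledge of $\kappa$, $\delta$ or $h$. The two limits are also those on which the randomised test of Trapani (2021a) is built.

## 3. Discussion and extensions

### 3.1. Optimality

Fix $d$, $\ell$ and $h$, and take $\delta$ small enough for $N(0,I_d)$ errors to satisfy Assumption 3. For $g\ge0$, let $\mathcal M(g)$ be the class of models which satisfy Assumptions 1–3 with these constants, have $\gamma\ge-g$, and obey a fixed one of the following bounds:

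- (a) $E\|\Phi_0\|^\nu\le2$, where $\nu>0$. In this case put $b_T=\nu^{-1}\ln T$.
- (b) $E(\ln^+\|\Phi_0\|)^\kappa\le2$, where $\kappa>1$. In this case put $b_T=T^{1/\kappa}$.

**Theorem 3.** *(i) For all $T\ge2$, $v\ge1$ and $g\ge0$,*

$$\sup_{\mathcal M(g)}E\bar D_T(v)\asymp\min\left\{1,\ \sqrt v\,\Big(g+\frac{b_T}T\Big)^{1/2}\right\},$$

*where the implied constants depend only on $d,\ell,h,\delta$ and on $\nu$ or $\kappa$.*

*(ii) For the scalar standard Gaussian random walk, with $p$ as in Assumption 4, there is $c>0$ such that $\liminf_{T}P(D_T\ge cT^{-1/2})>0$.*

*(iii) Consider the models with $d=\ell=1$, $X_0=0$, i.i.d. positive coefficients with $E|\ln\Phi_0|<\infty$, and independent $N(0,1)$ errors. No sequence of decision rules, randomised or not, is correct with probability tending to one in every such model.*

By (ii), the exponent $1/2$ in Theorem 1 is the best possible. By (i), the factor $\sqrt{\ln T}$ cannot be removed from a bound which is uniform under a power moment. For $d=\ell=1$, the models which show this satisfy Trapani's assumptions. By (iii), Corollary 1 fails for $\kappa=1$, whatever statistic is used. Part (iii) adapts to our setting a known obstruction to testing a mean (Bahadur and Savage, 1956; Dembo and Peres, 1994).

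### 3.2. The null of non-stationarity, and deterministics

Let $0<\alpha\le\exp(-1)$, and let $\bar\lambda_T=o(T)$ be an upper bound for $\lambda_T$. Consider rejecting the null $\gamma\ge0$ when

$$\bar D_T(1)>C\big(\bar\lambda_T\ln(1/\alpha)/T\big)^{1/2}.$$

By (2.7), this non-randomised test has size at most $\alpha$ for every $T$. It is consistent when $E\ln^+|e_0|<\infty$, since $\bar D_T(1)$ then has a positive limit if $\gamma<0$; see (6.2). Unlike Corollary 1, it requires bounds on $\delta$, $h$ and $\lambda_T$.

Because (2.6) is uniform in $z$, the proof of (2.7) is unchanged if any deterministic sequence is added to $Z_t$. The size bound thus holds under arbitrary trends, without detrending.

### 3.3. Stationary models near the boundary

Let $\gamma<0$ and $E\ln^+|e_0|<\infty$. Taking $Z_0=\bar Z_0$ and letting $T\to\infty$ in (2.6) gives

$$Q(\bar Z_0;r)\le Cr|\gamma|^{1/2},\qquad r\ge1 .$$

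For our models, this quantifies the theorem of Bougerol and Picard (1992): the stationary law must spread over a scale of at least $|\gamma|^{-1/2}$ as $\gamma\uparrow0$. The Gaussian AR(1) attains this order.

## 4. Conclusions

Under a power moment on the coefficients, Trapani's diagnostic is at most $T^{-1/2+o(1)}$ in non-stationary RCAR models of any order and dimension, and this exponent is optimal. The underlying inequality has the exact worst-case order over moment classes.

Some questions remain. The logarithmic factor in Theorem 2 and the exponent $(\kappa-1)/(2\kappa)$ are shown to be optimal over classes of models, and a fixed model may do better. We have not optimised the constants. Finally, Assumption 3 excludes errors which are a function of the coefficients.

## 5. Technical lemmas

Assumptions 1–3 hold throughout this section.

**Lemma 1.** *The sequence $\lambda_T\ge1$ is non-decreasing, with $\lambda_{2T}\le2\lambda_T$, $\lambda_T=o(T)$ and $P(\xi_0>2\lambda_T)\le1/T$. If $E\|\Phi_0\|^\nu<\infty$, then $\lambda_T\le C'\ln(3T)$. If $E(\ln^+\|\Phi_0\|)^\kappa<\infty$ with $\kappa>1$, then $\lambda_T\le C'T^{1/\kappa}$. Here $C'$ depends only on the order of the moment and on a bound for it.*

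*Proof.* Monotonicity is clear from (2.4), and $2\lambda_T$ is admissible in the definition of $\lambda_{2T}$. For each $\epsilon>0$, the value $y=\epsilon T$ is admissible for large $T$, since $E\xi_0<\infty$. Markov's inequality gives $P(\xi_0>2\lambda_T)\le E(\xi_0-\lambda_T)^+/\lambda_T\le1/T$. The last two claims follow from $(\xi_0-y)^+\le\nu^{-1}\exp(\nu(\xi_0-y))$ and $(\xi_0-y)^+\le\xi_0^\kappa y^{1-\kappa}$. ∎

In the rest of this section we assume $\gamma>-\infty$, fix $1\le t\le T$, and write $\lambda=\lambda_T$.

Let $a(s,k)=\ln\|\Pi(s,k)\|$, so that $a(s,k)\le a(s,j)+a(j,k)$ for $s\le j\le k$. With $\beta=\delta/(3\ell)$, define

$$M_t=\max_{0\le s\le t}a(s,t),\qquad N_t=\#\{1\le s\le t:\|\Psi(s,t)\|\ge\beta\}.$$

The index $s=t$ shows that $M_t\ge0$ and $N_t\ge1$.

Iterating $\Pi(s,k)=\Psi(s+1,k)\Phi_{s+1}+\Pi(s+1,k)S$ and using $S^\ell=0$, we obtain

$$\Pi(s,k)=\sum_{i=1}^{\min(\ell,k-s)}\Psi(s+i,k)\Phi_{s+i}S^{i-1}+S^{k-s},\qquad s<k. \tag{5.1}$$

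The next lemma shows that $M_t$ is unlikely to be small when its mean is large.

**Lemma 2.** *For $L>0$, it holds that $P(M_t\le L)\,EM_t\le\delta^{-1}(L+(h+2)\lambda)$.*

*Proof.* Let $q=P(M_t\le L)$, which we may assume positive. Put $\sigma_0=t$. For $j\ge1$, let $\tau_j$ be the largest $s<\sigma_{j-1}$ with $a(s,\sigma_{j-1})>L$, and put $\sigma_j=\tau_j-h$. The construction stops if there is no such $s$. Let $R$ be the number of $j\ge1$ with $\tau_j\ge0$. Then $P(R=0)=q$.

For $j\ge1$ and $0\le s<t$, the event $\{\tau_j=s\}$ is determined by $\omega_{s+1},\dots,\omega_t$. The event

$$F_s=\{a(i,s-h)\le L\text{ for all }s-h-t\le i\le s-h\}$$

is determined by $\{\omega_i:i\le s-h\}$ and has probability $q$. On $\{\tau_j=s\}\cap F_s$ we have $R=j$. Applying Assumption 2(ii) and summing over $s$ gives $P(R=j)\ge\delta qP(R\ge j)$. This also holds for $j=0$. Summing over $j$ yields $E(R+1)\le1/(\delta q)$.

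Now let $0\le s\le t$, and cut the product $\Pi(s,t)$ at the times $\tau_j+1$ and $\sigma_j$. This gives at most $R+1$ stretches with logarithmic norm at most $L$, and at most $R(h+1)$ single matrices with distinct indices in $[1,t]$. Hence

$$M_t\le(R+1)\big(L+(h+1)\lambda\big)+\sum_{i=1}^t(\xi_i-\lambda)^+ .$$

By (2.4), the last sum has mean at most $\lambda$. Taking expectations proves the lemma. ∎

The following bound is instead useful when the mean of $M_t$ is small.

**Lemma 3.** *For $L>0$ and $x\ge1$, it holds that*

$$P(N_t\le x,\ M_t\le L)\le\frac{2\ell x}{\delta^\ell\,t}\big(EM_t+L+1+t\gamma^-\big).$$

*Proof.* Call $k$ regular if $\|\Phi_{k+i}\|\le1/\delta$ for $1\le i\le\ell$. Let

$$\mathcal G=\{1\le k\le t:\ k\text{ is regular},\ N_k\le x,\ M_k\le L\}.$$

By stationarity, $(N_k,M_k)$ has the law of the corresponding pair computed from $A_{t-k+1},\dots,A_t$. That pair is coordinatewise at most $(N_t,M_t)$. Applying Assumption 2(iii) $\ell$ times, we get

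$$E\,\#\mathcal G\ge\delta^\ell\,t\,P(N_t\le x,\ M_t\le L). \tag{5.2}$$

Fix $k\in\mathcal G$, and let $j\in\mathcal G$ satisfy $j<k$ and $a(j,k)>-1$. If $j\le k-\ell$, then (5.1) gives

$$\frac13<\|\Pi(j,k)\|\le\delta^{-1}\sum_{i=1}^\ell\|\Psi(j+i,k)\|,$$

so some $s\in(j,j+\ell]$ is counted in $N_k$. If $j>k-\ell$, the same conclusion holds with $s=k$. There are therefore at most $\ell N_k\le\ell x$ such indices $j$.

If $\mathcal G$ is not empty, put $k_1=\max\mathcal G$. Given $k_i$, let $k_{i+1}$ be the largest $j\in\mathcal G$ with $j<k_i$ and $a(j,k_i)\le-1$. Let $k_m$ be the last term constructed. Each step skips at most $\ell x$ elements of $\mathcal G$, and at most $\ell x$ elements lie below $k_m$. Thus $\#\mathcal G\le m(1+\ell x)\le2\ell xm$. By subadditivity,

$$a(0,t)\le a(0,k_m)+\sum_{i=1}^{m-1}a(k_{i+1},k_i)+a(k_1,t)\le L-(m-1)+M_t .$$

If $\mathcal G$ is empty, both resulting bounds hold with $m=0$.

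By (2.2), $Ea(0,t)\ge-t\gamma^-$. Hence $Em\le EM_t+L+1+t\gamma^-$, and the lemma follows from (5.2). ∎

**Lemma 4.** *For $L\ge\lambda$, it holds that $E\big[N_t^{-1/2};\,M_t\le L\big]\le C(\gamma^-+L/t)^{1/2}$.*

*Proof.* We may assume $q=P(M_t\le L)>0$. Lemma 2 gives $EM_t\le CL/q$. By Lemma 3, and since $N_t\ge1$, for all $x>0$

$$P(N_t\le x,\ M_t\le L)\le\min\{q,\ \theta x/q\},\qquad\theta=C(\gamma^-+L/t).$$

Therefore

$$E\big[N_t^{-1/2};\,M_t\le L\big]\le\int_0^\infty\min\Big\{q,\frac{\theta}{qy^2}\Big\}\,dy=2\sqrt\theta .\qquad∎$$

We now turn to the errors. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs.

**Lemma 5.** *(i) If $n\ge0$ and $x_1,\dots,x_n\in\mathbb R^{d\ell}$ have norms at least $\rho>0$, then*
$$Q\Big(\sum_i\varepsilon_ix_i;\,r\Big)\le C(1+r/\rho)(1+n)^{-1/2}.$$

*(ii) If $U$ and $V$ are independent and $|V|\le b$, then $Q(U+V;r)\le Q(U;r+b)\,Q(V;r)$.*

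*Proof.* (i) Erdős (1945) proved that, for $m$ real numbers of modulus at least one, at most $\binom m{\lfloor m/2\rfloor}$ of their $2^m$ signed sums lie in any open interval of length two. This number is at most $2^m(1+m)^{-1/2}$.

In some coordinate, at least $n/(d\ell)$ of the $x_i$ have modulus at least $\rho/\sqrt{d\ell}$. Project on that coordinate and condition on the signs of the other vectors. Covering the projected ball by at most $C(1+r/\rho)$ open intervals of length $2\rho/\sqrt{d\ell}$ gives the claim.

(ii) The event $|U+V-z|\le r$ forces $|U-z|\le r+b$. Given $U$, it has probability at most $Q(V;r)$. ∎

Define

$$Q_t(r)=\sup_zP\Big(\Big|\sum_{s=1}^t\Psi(s,t)e_s-z\Big|\le r\ \Big|\ \omega\Big),\qquad B_t=\Big\{\max_{1\le s\le t}\xi_s\le2\lambda\Big\}.$$

Both are determined by $\omega_1,\dots,\omega_t$.

**Lemma 6.** *On $B_t$, for $1\le r\le T$, it holds that $Q_t(r)\le CrN_t^{-1/2}\exp(-cM_t/\lambda)$.*

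*Proof.* We condition on $\omega\in B_t$ throughout.

*Step 1: scales.* Let $H=8\exp(2\lambda)/(\beta\delta)$, so that $H\ge8T/(\beta\delta)$ and $\ln H\le C\lambda$. For $k\ge0$, say that $s\in[1,t]$ has class $k$ if

$$\beta H^k\le\|\Psi(s,t)\|<\beta H^{k+1}.$$

Exactly $N_t$ indices have a class, and $s=t$ has class $0$. Let $K$ be the largest non-empty class. By (5.1), for $0\le s<t$,

$$\|\Psi(s,t)\|\le\|\Pi(s,t)\|\le\ell\exp(2\lambda)\max_{s<i\le t}\|\Psi(i,t)\|\le H\max_{s<i\le t}\|\Psi(i,t)\| .$$

As $s$ decreases, the largest class seen so far can thus increase by at most one at a time. So all of the classes $0,\dots,K$ are non-empty. The same display gives $\exp(M_t)\le H^{K+2}$, whence

$$K\ge cM_t/\lambda-2. \tag{5.3}$$

Let $k_*$ be a class with the most members, and let $n_*\ge N_t/(K+1)$ be its size. Select all its members. Also select one index from each class $k\in\{1,\dots,K\}\setminus\{k_*\}$ having the same parity as $k_*$. There are at least $(K-3)/2$ of these single indices.

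*Step 2: symmetrisation.* The sequence $\{e_s\}$ has the same law as $\{(e_s+\tilde e_s)/2+\varepsilon_s\Delta_s/2\}$, where the signs are independent of everything else. Put $x_s=\Psi(s,t)\Delta_s/2$. Let $w_s$ be a unit right singular vector of $\Psi(s,t)$ for its largest singular value.

Call a selected index $s$ active if $|w_s'\Delta_s|\ge\delta$ and $|\Delta_s|\le1/\delta$. By Assumption 3, the selected indices are active independently, each with probability at least $\delta$. If $s$ is active and has class $k$, then

$$\rho_k:=\frac{\beta\delta H^k}2\le|x_s|\le\frac{\beta H^{k+1}}{2\delta}.$$

*Step 3: the bounds for different scales multiply.* Condition further on all $e_s$ and $\tilde e_s$, and on all signs except those of the active indices. Up to a constant vector, the sum is then $\sum_kY_k$, where $Y_k$ is the sum of $\varepsilon_sx_s$ over the active indices of the selected class $k$.

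The $Y_k$ are independent. Since selected classes differ by at least two,

$$\Big|\sum_{j<k}Y_j\Big|\le\frac{T\beta H^{k-1}}{2\delta}\le\frac{\rho_k}4 .$$

Applying Lemma 5(ii) repeatedly, from the highest class downwards, gives

$$Q\Big(\sum_kY_k;\,r\Big)\le\prod_kQ(Y_k;\,r+\rho_k/4).$$

By Lemma 5(i), the factor for $k_*$ is at most $Cr(1+n)^{-1/2}$, where $n$ is the number of active indices of class $k_*$.

For $k\ge1$ we have $r\le T\le\rho_k/4$. A ball of radius $\rho_k/2$ cannot contain both $x_s$ and $-x_s$ when $|x_s|\ge\rho_k$. So each active single index contributes a factor of at most $1/2$.

*Step 4: averaging.* The count $n$ stochastically dominates a binomial variable with parameters $n_*$ and $\delta$. Hence $E(1+n)^{-1/2}\le(E(1+n)^{-1})^{1/2}\le(\delta n_*)^{-1/2}$. By independence across classes,

$$Q_t(r)\le Cr\Big(\frac{K+1}{N_t}\Big)^{1/2}\Big(1-\frac\delta2\Big)^{(K-3)/2}\le CrN_t^{-1/2}\exp(-cK).$$

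The lemma now follows from (5.3). ∎

## 6. Proofs

We prove Theorem 2 first, since the other results depend on it.

**Proof of Theorem 2.** We take $C\ge1$. Both claims are trivial if $\gamma=-\infty$, so assume $\gamma>-\infty$, and write $\lambda=\lambda_T$.

*(i)* The claim is trivial for $r>T$, so let $r\le T$. Split according to the events $(j-1)\lambda\le M_t<j\lambda$. Lemmas 4 and 6 give, for $1\le t\le T$,

$$E[Q_t(r);B_t]\le Cr\sum_{j\ge1}\exp(-cj)\Big(\gamma^-+\frac{j\lambda}t\Big)^{1/2}\le Cr\Big(\gamma^-+\frac\lambda t\Big)^{1/2}.$$

Outside $B_T$, let $T-t$, with $0\le t<T$, be the last index $i\le T$ such that $\xi_i>2\lambda$. Dropping conditionally independent summands cannot decrease a concentration function. So $Q_T(r)$ is at most the conditional concentration function of $\sum_{i=T-t+1}^T\Psi(i,T)e_i$.

That function is a time shift of $Q_t(r)$, with $Q_0(r)=1$, and the corresponding shift of $B_t$ occurs. Both depend only on $\omega_{T-t+1},\dots,\omega_T$. By Assumption 2(i) and Lemma 1,

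$$EQ_T(r)\le E[Q_T(r);B_T]+\frac1{\delta T}\Big(1+\sum_{t=1}^{T-1}E[Q_t(r);B_t]\Big)\le Cr\Big(\gamma^-+\frac\lambda T\Big)^{1/2}.$$

Now start (2.1) at time $s$. Given $\mathcal F_s$ and $\omega$, the probability that $|Z_{s+T}-z|\le r$ is at most $Q_T(r)$ evaluated at $\omega_{s+1},\dots,\omega_{s+T}$. By Assumptions 1 and 2(i), the conditional mean of this quantity given $\mathcal F_s$ is at most $\delta^{-1}EQ_T(r)$. This proves (2.6).

*(ii)* Put

$$f_t=\frac v{v+|Z_t|^2}=\int_0^\infty I\{|Z_t|\le r\}\frac{2vr}{(v+r^2)^2}\,dr .$$

The weight in this integral is a probability density with mean $\pi\sqrt v/2$. Applying (2.6) with radius $1+r$, and using the monotonicity in Lemma 1, we obtain

$$E(f_t\mid\mathcal F_s)\le C\sqrt v\,\Big(\gamma^-+\frac\lambda{t-s}\Big)^{1/2},\qquad0\le s<t\le T. \tag{6.1}$$

Since $\bar D_T(v)\le1$, we may assume $x\le T$. Let $k=\lceil x\rceil$, and divide $\{1,\dots,T\}$ into $k$ consecutive blocks of length at most $n=\lceil T/k\rceil$. By (6.1), the conditional mean, given $\mathcal F_s$, of the sum of $f_t$ over $s<t\le\min(s+n,T)$ is at most

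$$\Lambda=C\sqrt v\,\big(n\sqrt{\gamma^-}+\sqrt{n\lambda}\big)\ge1 .$$

Consider a block $\mathcal I$ starting at $s+1$. Successive conditioning shows that the sum of $f_{t_1}\cdots f_{t_j}$ over $t_1<\dots<t_j$ in $\mathcal I$ has conditional mean at most $\Lambda^j$ given $\mathcal F_s$. For $0\le f\le1$, we have $\exp(f/(3\Lambda))\le1+f/(2\Lambda)$. Expanding the product gives

$$E\Big[\exp\Big(\frac1{3\Lambda}\sum_{t\in\mathcal I}f_t\Big)\ \Big|\ \mathcal F_s\Big]\le\sum_{j\ge0}2^{-j}=2 .$$

Iterating over the blocks and using Markov's inequality,

$$P\Big(\sum_{t=1}^Tf_t>6k\Lambda\Big)\le2^k\exp(-2k)\le\exp(-x).$$

Finally, $kn\le2T$ and $k\le2x$, so $6k\Lambda/T\le C\sqrt v(\gamma^-+x\lambda/T)^{1/2}$. ∎

**Proof of Theorem 1.** *(i)* Since $\gamma<0$, we have $Z_t-\bar Z_t=\Pi(0,t)(Z_0-\bar Z_0)\to0$ a.s. By Minkowski's inequality and the ergodic theorem for non-negative variables, $v_p\to v_\infty=E|\bar Z_0|^2\le\infty$. Moreover $v_\infty>0$, since $\bar Z_t\equiv0$ would force $e_t\equiv0$, contrary to Assumption 3.

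The map $z\mapsto v/(v+|z|^2)$ is bounded and uniformly continuous. Hence, a.s., for all rational $v>0$,

$$\bar D_T(v)\to\phi(v):=E\frac v{v+|\bar Z_0|^2}. \tag{6.2}$$

The function $\phi$ is positive and continuous on $(0,\infty]$, with $\phi(\infty)=1$. Since $\bar D_T(v)$ is non-decreasing in $v$ and at most one, $\bar D_T(v_p)\to\phi(v_\infty)$. As $D_T=\bar D_T(v_p)+O(p/T)$, the claim holds with $C_0=\phi(v_\infty)$.

*(ii)* Here $\gamma^-=0$. For $i\ge2$, apply (2.7) with $T=2^i$, $x=3\ln i$ and $v=4^j$, $0\le j\le i$. Since $\sum_i(i+1)i^{-3}<\infty$, the Borel–Cantelli lemma shows that, a.s., all of these bounds hold for large $i$.

Monotonicity in $v$ extends them, with a larger constant, to $1\le v\le4^i$. For $v>4^i$ they are trivial. Since $T\bar D_T(v)$ is non-decreasing in $T$ and $\lambda_{2T}\le2\lambda_T$, they also extend to non-dyadic $T$. Thus, a.s., for all large $T$,

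$$\sup_{v\ge1}v^{-1/2}\bar D_T(v)\le C\Big(\frac{\lambda_T\ln\ln T}T\Big)^{1/2}.$$

For large $T$ we have $D_T\le2\bar D_T(1+v_p)$, which proves the first part of (2.5).

Next, $1+|Z_t|\le\exp(\xi_t)(1+|e_t|)(1+|Z_{t-1}|)$. The ergodic theorem then gives $\max_{t\le p}\ln(1+|Z_t|)=O(p)$, which proves the second part. In particular $1+v_p=T^{o(1)}$, and (a) and (b) follow from Lemma 1. ∎

**Proof of Theorem 3.** *(i)* The upper bound follows by summing (6.1) with $s=0$ and applying Lemma 1.

For the lower bound, take $Z_0=0$ and i.i.d. $N(0,I_d)$ errors, independent of the coefficients. Let $\Phi_{t,1}=\operatorname{diag}(\varphi_t,0,\dots,0)$ and $\Phi_{t,j}=0$ for $j\ge2$. Put $\eta=g+b_T/(2T-1)$, and let the $\varphi_t$ be i.i.d. and symmetric, with

$$P(\ln|\varphi_t|=b_T-g)=\frac1{2T},\qquad P(\ln|\varphi_t|=-\eta)=1-\frac1{2T}.$$

Then $\gamma=E\ln|\varphi_0|=-g$ and $P(|\varphi_0|\le1)\ge1/2$. In case (a), $E|\varphi_0|^\nu\le3/2$. In case (b), $E(\ln^+|\varphi_0|)^\kappa\le1/2$. So the model belongs to $\mathcal M(g)$.

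With probability at least $1/2$, we have $|\varphi_t|=\exp(-\eta)$ for all $1\le t\le T$. Condition on such coefficients. For $s\le T$, the first coordinate of $X_s$ is centred Gaussian with variance at most $(1-\exp(-2\eta))^{-1}\le1+1/(2\eta)$. It therefore lies in $[-\sqrt v,\sqrt v]$ with probability at least $c\min(1,\sqrt{v\eta})$.

Use this with $s=(t-\ell)^+$, and require in addition that $|e_i|\le1$ for $s<i\le t$. The latter event is independent of the former and has probability at least $c$. On their intersection, $|Z_t|\le C\sqrt v$. Hence $E\bar D_T(v)\ge c\min(1,\sqrt{v\eta})$, as required.

*(ii)* Let $W_T=\#\{T/2<t\le T:|X_t|\le1\}$. Then $EW_T\ge c\sqrt T$, while

$$EW_T^2\le2\sum_{T/2<s\le t\le T}P(|X_s|\le1)\,P(|X_t-X_s|\le2)\le CT .$$

By the Paley–Zygmund inequality, $P(W_T\ge c\sqrt T)\ge c$. Also, $v_p\to\infty$ in probability. For large $T$, we have $D_T\ge W_T/(2T)$ on $\{v_p\ge1\}$, and the claim follows.

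*(iii)* Suppose that such rules exist. Index the models by the law $\mu$ of $\ln\Phi_0$, whose mean is $\gamma$. Put $m_k=0$ for odd $k$, and $m_k=-2^{-k}$ for even $k$. Let $\mu_1$ be the point mass at zero, and let $T_0=0$.

Given $\mu_k$ with mean $m_k$, choose $T_k>T_{k-1}$ such that the rule at time $T_k$ is correct under $\mu_k$ with probability at least $3/4$. Put $\epsilon_k=2^{-k-2}/T_k$. Let $\mu_{k+1}$ give weight $1-\epsilon_k$ to $\mu_k$ and weight $\epsilon_k$ to the point $z_k$ defined by

$$\epsilon_kz_k=m_{k+1}-(1-\epsilon_k)m_k .$$

Then $\mu_{k+1}$ has mean $m_{k+1}$, and $\epsilon_k|z_k|\le2^{-k}$. It follows that $\int|z|\,d\mu_k\le1$ for all $k$, and that

$$\int(1+|z|)\,d|\mu_{k+1}-\mu_k|\le3\epsilon_k+2^{-k}.$$

These bounds are summable. So $\mu_k$ converges in total variation to an integrable law $\mu$ with mean zero, and the model indexed by $\mu$ is non-stationary.

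The total variation distance between the laws of $(X_1,\dots,X_{T_k})$ under $\mu_k$ and under $\mu$ is at most $T_k\sum_{j\ge k}\epsilon_j\le1/4$. For every even $k$, the rule at time $T_k$ thus chooses $H_0$ under $\mu$ with probability at least $1/2$. This contradicts its consistency at $\mu$. ∎
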